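# A SHORT PROOF OF THE EQUILIBRIUM STRUCTURE OF LARGE PRODUCTION AND NETWORK FORMATION GAMES

Claude

*Autonomous unpublished manuscript*

***Abstract***— *Zhang, Park and van der Schaar study a game in which identical users produce heterogeneous contents and pay for links through which contents are shared. Their main theorem states that, in a large population, every strict equilibrium is symmetric or consists of two types of users, influencers and subscribers, and that the highest producers form a non-vanishing fraction of the population. We give a short proof based on one bound on the degree of a highest producer. The parameters are fixed as the population grows. We assume that benefits are strictly concave and that productions are strategic substitutes once consumption reaches that of an isolated user, which weakens the original assumptions. The proof shows that large strict equilibria are in fact empty or complete. It also gives the symmetric-or-two-level dichotomy for the wider class of large Nash equilibria in which each user's optimal production is unique. Two-level equilibria of arbitrarily large size can occur in this class, and their influencers need not have equally many subscriptions.*

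## I. INTRODUCTION

A user of an online social network can obtain contents by producing them or by subscribing to somebody who does. A basic question is how production and links are distributed when many users make this choice selfishly.

Unilateral link formation is modeled as a non-cooperative game in [2], and the provision of a public good on a fixed network is studied in [3]. The two decisions are combined in [4], where contents are perfect substitutes and strict equilibria obey "the law of the few": a small core produces for everybody. Zhang, Park and van der Schaar [1] replace perfect substitutability by a taste for variety of the kind used in [5]. Their Theorem 3 describes large asymmetric strict equilibria as two-level hierarchies, and their Theorem 4 states that the law of the few fails. Later works treat other models, with strategic complements [6], correlated information [7], or links formed by mutual consent [8]. We know of no simpler proof of the two theorems than the one in [1]. A related journal article [9] was not available to us, so all comparisons refer to [1].

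The proof in [1] first classifies the users of an asymmetric equilibrium and then separates two asymptotic scenarios. It eliminates one scenario by sorting the low producers into four classes and bounding each class. Theorem 4 is deduced afterwards. We reverse this order and need no such classification. Every low producer has a highest producer as a friend, and a highest producer has boundedly many friends unless the network is complete. Hence highest producers are plentiful, and nobody pays for a link to anyone else.

With fixed parameters, and under the two assumptions of Section II, this argument gives the following results.

(1) **Nash Equilibrium.** In every pure Nash equilibrium, the fraction of highest producers is at least a positive constant. In a large population they receive all subscriptions.

(2) **Strict Equilibrium.** In a large population, every strict equilibrium is symmetric, with an empty or complete network. Together with (1), this proves Theorems 3 and 4 of [1] as stated. It also shows that the asymmetric strict equilibria described by Theorem 3 do not exist.

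(3) **Two-Level Structure.** Suppose that strictness is relaxed to uniqueness of each user's optimal production. Then every large equilibrium is symmetric or has two levels, and the second case can occur. The only clause of Theorem 3 that does not carry over is that all influencers have equally many subscriptions. We give a counterexample to that clause in this wider class.

Several ingredients come from earlier work. Moving a link to another partner is a standard device from [2] and [4]. Lemmas 1 and 2 below reprove, in a shorter form, parts of Lemmas 2–3 and Proposition 3 of [1]. The comparison of two low producers, and the idea that too many friends would depress a high producer's output, also appear in Appendix C of [1]. The simplification comes from proving a uniform degree bound first (Lemma 3) and deducing the structure from it by counting. No earlier result is used without proof.

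Section II presents the model, Section III states the results, and Section IV concludes. Appendices A and B contain the whole proof, and Appendix C contains the example.

## II. SYSTEM MODEL

The game is that of [1]. Each user $i\in N=\{1,\dots,n\}$ chooses a production level $x_i\ge0$ and a set of other users to *subscribe* to, whose size we denote by $k_i$. Two users are *friends* if at least one subscribes to the other. Let $B_i$ consist of $i$ and the friends of $i$. The utility of $i$ is

$$u_i=v\Big(\Big[\sum_{j\in B_i}x_j^\rho\Big]^{1/\rho}\Big)-cx_i-\gamma k_i ,$$

where $v$, $c>0$, $\gamma>0$ and $\rho\in(0,1)$ do not depend on $i$ or $n$.

It is convenient to use variables in which contents add up:

$$y_i=x_i^\rho,\qquad Y_i=\sum_{j\in B_i}y_j,\qquad w(Y)=v(Y^{1/\rho}),\qquad C(y)=cy^{1/\rho}.$$

Then

$$u_i=w(Y_i)-C(y_i)-\gamma k_i. \tag{1}$$

*Assumption 1*: $v$ is continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$. Its derivative is positive and strictly decreasing, and $v'(\bar x)=c$ for some $\bar x>0$.

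*Assumption 2*: $w'$ is strictly decreasing on $[\bar y,\infty)$, where $\bar y=\bar x^\rho$.

Assumption 1 follows from Assumptions 1–2 of [1] and the condition $v'(0)>c$ imposed there. Assumption 3 of [1] requires the cross derivative $\rho^2(x_ix_j)^{\rho-1}w''(Y_i)$ of the benefit to be negative for friends $i,j$. It thus requires $w''<0$ on all of $(0,\infty)$, which implies our Assumption 2.

Some weakening is necessary, because the assumptions of [1] are incompatible when read literally. They include $v'(0)<\infty$, which gives $w'(Y)\to0$ as $Y\to0$, and this is impossible for a positive decreasing function. Our assumptions can be satisfied. They hold for $v(X)=\rho^{-1}\log(1+X^\rho)$, and for $v(X)=\log(1+X)$ when $c\le\rho$.

## III. EQUILIBRIUM ANALYSIS

### *A. Definitions and basic properties*

Assumptions 1 and 2 are in force throughout. An *equilibrium* means a pure Nash equilibrium. It is *strict* if every user has a unique best response, which is the notion defined in [1]. A profile is *symmetric* if all users have the same production and the same number of friends.

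Given an equilibrium, let $h=\max_i y_i$. User $i$ is a *high producer* if $y_i=h$ and a *low producer* otherwise. The number of high producers is $n_h$.

Since $\rho<1$, the marginal cost $C'$ is an increasing bijection of $[0,\infty)$. Define

$$\psi(Y)=(C')^{-1}\big(w'(Y)\big),\qquad Y\ge\bar y.$$

This function is positive and strictly decreasing, and $\psi(\bar y)=\bar y$.

**Lemma 1.** *In any equilibrium, $Y_i\ge\bar y$ and $y_i=\psi(Y_i)$ for all $i$. In particular, $0<y_i\le\bar y$, and $y_i>y_j$ if and only if $Y_i<Y_j$.*

*Proof*: See Appendix A. ■

The high producers are therefore the users who consume least. The next lemma describes their place in the network.

**Lemma 2.** *In any equilibrium:*

*(1) If $i$ subscribes to $j$ and some high producer lies outside $B_i$, then $j$ is a high producer and the equilibrium is not strict.*

*(2) Every low producer subscribes to somebody and has a high producer as a friend.*

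*Proof*: See Appendix A. ■

### *B. Equilibria in large networks*

The following bound is the key step.

**Lemma 3.** *There is an integer $D\ge0$, depending only on $v,c,\gamma,\rho$, such that in any equilibrium whose network is not complete, every high producer has at most $D$ friends.*

*Proof*: See Appendix A. ■

The reason is that a high producer's consumption is bounded above, while each friend's production is bounded below. Inequality (38) of [1] presumes that the value of one more link eventually falls below $\gamma$. This does not follow from $v'\to0$: for $v(X)=X^\rho+\log(1+X^\rho)$ we have $w'>1$ everywhere. Lemma 3 covers such functions as well.

**Theorem 1.** *With $D$ as in Lemma 3, every equilibrium has the following properties:*

*(1) $n_h\ge n/(D+1)$.*

*(2) If $n>(D+1)(D+2)$, every subscription goes to a high producer.*

*(3) If $n>(D+1)(D+2)$ and the equilibrium is strict, then it is symmetric and its network is empty or complete.*

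*Proof*: See Appendix B. ■

**Corollary 1 (Theorems 3 and 4 of [1]).** *For all sufficiently large $n$, every strict equilibrium is symmetric or consists of two types of users: influencers, who produce $\tilde x$ and subscribe to $\tilde k$ other influencers, and subscribers, who produce $\underline x<\tilde x$ and subscribe to $\underline k>\tilde k$ influencers. Moreover, $n_h/n>\varepsilon$ for a constant $\varepsilon>0$ independent of $n$ and of the equilibrium.*

*Proof*: By Theorem 1 (3), the first alternative always holds. By Theorem 1 (1), we may take $\varepsilon=1/(D+2)$. ■

### *C. Equilibria with asymmetric production*

Large asymmetric equilibria fail to be strict because of a tie: a subscription can be moved from one high producer to another. The same tie occurs in the symmetric equilibria of degrees $1,\dots,n-2$ discussed in [1], which suggests that it was meant to be tolerated. We therefore also prove the two-level structure for a notion that tolerates it.

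**Definition 1 (Essentially Strict Equilibrium).** An equilibrium is *essentially strict* if, for each user, all best responses have the same production level.

Every strict equilibrium is essentially strict.

**Theorem 2.** *Let $n>(D+1)(D+2)$. In any essentially strict equilibrium that is not symmetric, there are levels $\tilde x>\underline x>0$ and an integer $\underline k\ge1$ such that each user is of one of two types:*

*(1) an influencer, who produces $\tilde x$, subscribes only to influencers, and has fewer than $\underline k$ influencers as friends, hence fewer than $\underline k$ subscriptions;*

*(2) a subscriber, who produces $\underline x$, subscribes to exactly $\underline k$ influencers, and has no other friends.*

*Proof*: See Appendix B. ■

Theorem 2 does not assert a common number $\tilde k$ of subscriptions for the influencers. The next proposition shows that this assertion would be false. It also shows that Theorem 2 is not vacuous and that Theorem 1 (3) needs a large population.

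**Proposition 1.** *There are $v,c,\gamma,\rho$ satisfying Assumptions 1 and 2 for which the following hold:*

*(1) For arbitrarily large $n$, there is an asymmetric essentially strict equilibrium whose influencers differ both in their numbers of subscriptions and in their numbers of influencer friends.*

*(2) For $n=9$, there is an asymmetric strict equilibrium.*

*Proof*: See Appendix C. ■

## IV. CONCLUSION AND FUTURE RESEARCH

Under Assumptions 1 and 2, the structure of large equilibria follows from a bound on the degree of a high producer. The bound makes high producers a positive fraction of the population, so they attract every subscription. This leaves only empty and complete networks as large strict equilibria, and at most two production levels in large essentially strict equilibria. We have not examined the welfare and pricing results of [1]. Two further questions are for which link costs two-level equilibria exist, and whether a similar bound holds when users have different production costs.

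## APPENDIX A

In an equilibrium, no user gains by dropping or adding one subscription while keeping production fixed. By (1), this gives

$$\gamma\le w(Y_i)-w(Y_i-y_j)\qquad\text{if } i \text{ subscribes to } j, \tag{2}$$

$$\gamma\ge w(Y_i+y_j)-w(Y_i)\qquad\text{if } j\notin B_i. \tag{3}$$

*1) Proof of Lemma 1*

If $i$ receives nothing from friends, then $x_i$ maximizes $v(x)-cx$, so $x_i=\bar x$. Otherwise the derivative of $u_i$ in $y_i$ is positive at $y_i=0$, because $C'(0)=0$. In both cases $y_i>0$, and so $w'(Y_i)=C'(y_i)$. This equation reads

$$v'(Y_i^{1/\rho})=c\,(y_i/Y_i)^{1/\rho-1}.$$

The right side is at most $c$. Hence $Y_i\ge\bar y$ and $y_i=\psi(Y_i)$. ■

*2) Proof of Lemma 2*

(1) Let $t\notin B_i$ be a high producer. Moving the subscription from $j$ to $t$ costs nothing and raises $Y_i$ by at least $h-y_j\ge0$. Since $w$ is strictly increasing, $y_j=h$, and the move is a second best response.

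(2) Suppose that a low producer $j$ subscribes to nobody, and fix a high producer $t$. Every friend of $j$ subscribes to $j$ and so, by (1), belongs to $B_t$. If $t\in B_j$, then $B_j\subseteq B_t$. If $t\notin B_j$, then $B_j\setminus\{j\}\subseteq B_t\setminus\{t\}$. Since $y_j<y_t$, both cases give $Y_j\le Y_t$, contrary to Lemma 1.

Thus $j$ subscribes to somebody. Either that user is a high producer or, by (1), all high producers are friends of $j$. ■

*3) Proof of Lemma 3*

We may assume that the network is neither empty nor complete. Let $t$ be a high producer. It suffices to find $A,\delta>0$, depending only on the parameters, such that $Y_t<A$ and $y_j\ge\delta$ for all $j$. Then $t$ has at most $D=\lfloor A/\delta\rfloor$ friends.

For any $A\ge2\bar y$, inequality (2), the bound $y_j\le\bar y$ and Assumption 2 give

$$\gamma\le y_j\,w'(A-\bar y)\qquad\text{if } i \text{ subscribes to } j \text{ and } Y_i\ge A. \tag{4}$$

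As $Y\to\infty$, $\psi(Y)$ decreases to some $\eta\ge0$, and $w'(Y)$ decreases to $m=C'(\eta)$.

*Case $\eta=0$.* Here $m=0$, so we can choose $A\ge2\bar y$ with $\bar y\,w'(A-\bar y)<\gamma$. By (4), every user who subscribes to somebody has $Y_i<A$. Such users exist, and they include all low producers by Lemma 2 (2). High producers have the smallest $Y_i$. Hence $Y_i<A$ for all $i$, and we take $\delta=\psi(A)$.

*Case $\eta>0$.* Take $\delta=\eta$. Applying (3) to a missing link gives $\gamma>\eta m$. We can therefore choose $A\ge2\bar y$ with $\psi(A)\,w'(A-\bar y)<\gamma$. If $Y_t\ge A$, then all users have $Y_i\ge A$ and $y_i\le\psi(A)$, so (4) excludes every subscription. The network is not empty, so $Y_t<A$. ■

## APPENDIX B

*1) Proof of Theorem 1*

In a complete network all $Y_i$ coincide. By Lemma 1 all users are then high producers, and the three statements hold. Assume that the network is not complete.

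By Lemma 2 (2), the sets $B_t$ of the high producers $t$ cover $N$. By Lemma 3, each has at most $D+1$ elements. This proves Statement (1).

Now let $n>(D+1)(D+2)$, so that $n_h\ge D+3$. Fix a high producer $t$. Then $Y_t\le(D+1)h$, and some high producer lies outside $B_t$. Suppose that $i$ subscribes to $j$ and that $B_i$ contains all high producers. Then

$$Y_i-y_j\ge(n_h-1)h>Y_t\ge\bar y.$$

Using (2), then Assumption 2 with $y_j\le h$, and then (3), we obtain the contradiction

$$\gamma\le w(Y_i)-w(Y_i-y_j)<w(Y_t+h)-w(Y_t)\le\gamma.$$

Hence Lemma 2 (1) applies to every subscription. This proves Statement (2). It also shows that a strict equilibrium has no subscriptions, in which case every user produces $\bar x$. This proves Statement (3). ■

*2) Proof of Theorem 2*

If all users are high producers, then the numbers $Y_i=|B_i|\,h$ coincide by Lemma 1, and the equilibrium is symmetric. So low producers exist. By Theorem 1 (2), the friends of a low producer are exactly the users he subscribes to, and all of them are high producers.

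It follows that each of two low producers can obtain the other's utility by copying the other's strategy. Their utilities are thus equal, and the copied strategy is a best response. By essential strictness, all low producers $j$ have the same value $y_j=\ell<h$. By Lemma 1 they have the same $Y_j=\ell+k_jh$, and hence the same $k_j=\underline k$.

If a high producer $t$ has $p$ high producers as friends and $j$ is a low producer, then

$$(p+1)h\le Y_t<Y_j=\ell+\underline k\,h<(\underline k+1)h.$$

So $0\le p<\underline k$. The theorem follows with $\tilde x=h^{1/\rho}$ and $\underline x=\ell^{1/\rho}$. ■

## APPENDIX C

*1) Proof of Proposition 1*

Take $\rho=c=1/2$ and $\gamma=7$, so that $C(y)=y^2/2$. Set $v(0)=0$ and

$$b(Y)=\begin{cases}16-Y,&8\le Y\le15,\\ e^{15-Y},&Y\ge15,\end{cases}\qquad v'(X)=\begin{cases}1-X/128,&0\le X\le64,\\ b(\sqrt X)/(2\sqrt X),&X\ge64.\end{cases}$$

Assumptions 1 and 2 hold, with $\bar y=8$ and $w'=b$ on $[8,\infty)$.

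A user whose friends' values $y_j$ sum to $a$ can earn at most

$$F(a)=\max_{y\ge0}\big[w(a+y)-y^2/2\big]$$

before link costs. The maximum is attained because $w$ is bounded. As in Lemma 1, a maximizer satisfies $a+y\ge8$ and $y=b(a+y)$. These conditions have a unique solution $\varphi(a)$, which is continuous, positive and decreasing in $a$, and equals $(16-a)/2$ for $0\le a\le14$. By the envelope theorem, $F'(a)=b(a+\varphi(a))=\varphi(a)$. Hence $F(a+3)-F(a)$ is decreasing and equals $3(29-2a)/4$ for $0\le a\le11$. In particular,

$$F(a+3)-F(a)>\gamma\ \text{ for } a\le9,\qquad F(a+3)-F(a)<\gamma\ \text{ for } a\ge10. \tag{5}$$

Give influencers $y=3$ and subscribers $y=2$. Form any disjoint union of the following blocks, in each of which every subscriber subscribes to all four influencers.

- Block P has four influencers and five subscribers. Its influencers subscribe to nobody.
- Block Q has four influencers and two subscribers. Its influencers form a 4-cycle, each subscribing to the next.

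Consider a user who receives $a_0$ from those who subscribe to him. With $s$ subscriptions of his own, he earns at most $F(a_0+3s)-\gamma s$. By (5), this bound has a unique maximizer $s$, shown below.

| User | $a_0$ | $s$ | $a_0+3s$ | $\varphi(a_0+3s)$ |
|---|---|---|---|---|
| Subscriber | 0 | 4 | 12 | 2 |
| Influencer in P | 10 | 0 | 10 | 3 |
| Influencer in Q | 7 | 1 | 10 | 3 |

Each prescribed strategy attains the maximum of the bound, so the profile is an equilibrium. Any other best response must attain it too. Since $F$ is strictly increasing, it must have the same $s$, receive exactly $a_0+3s$, and choose $y=\varphi(a_0+3s)$. The equilibrium is therefore essentially strict.

An influencer in P has no subscription and no influencer friend, whereas an influencer in Q has one subscription and two influencer friends. Unions containing both kinds of block prove Statement (1).

If the network is a single block P, a subscriber can receive 12 from four subscriptions only by choosing the four influencers. All best responses are then unique, which proves Statement (2). ■

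## REFERENCES

[1] Y. Zhang, J. Park, and M. van der Schaar, "Production and network formation games with content heterogeneity," arXiv:1109.4201, 2011.

[2] V. Bala and S. Goyal, "A noncooperative model of network formation," *Econometrica*, vol. 68, no. 5, pp. 1181–1229, 2000.

[3] Y. Bramoullé and R. Kranton, "Public goods in networks," *Journal of Economic Theory*, vol. 135, no. 1, pp. 478–494, 2007.

[4] A. Galeotti and S. Goyal, "The law of the few," *American Economic Review*, vol. 100, no. 4, pp. 1468–1492, 2010.

[5] A. K. Dixit and J. E. Stiglitz, "Monopolistic competition and optimum product diversity," *American Economic Review*, vol. 67, no. 3, pp. 297–308, 1977.

[6] O. Baetz, "Social activity and network formation," *Theoretical Economics*, vol. 10, no. 2, pp. 315–340, 2015.

[7] A. M. Alaa, K. Ahuja, and M. van der Schaar, "Self-organizing networks of information gathering cognitive agents," arXiv:1503.04768, 2015.

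[8] E. Sadler and B. Golub, "Games on endogenous networks," arXiv:2102.01587, 2021.

[9] Y. Zhang and M. van der Schaar, "Information production and link formation in social computing systems," *IEEE Journal on Selected Areas in Communications*, vol. 30, no. 11, 2012.
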